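# Monotone Arcs and the Contingent Derivative of the Perturbation Map in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which set-valued maps can be the contingent derivative of a perturbation map when the linearized problem is given. We consider finite-dimensional convex problems, ordered by a pointed cone with nonempty interior, at an interior parameter value and a properly minimal point. The derivative is known to lie between the minimal and the weakly minimal points of the linearized problem. We prove that each of its elements is also joined to such a minimal point by a monotone arc within the derivative. Conversely, in nonzero directions, every closed, positively homogeneous map with these properties occurs. If the linearization is polyhedral, the map is produced by a convex $C^\infty$ perturbation whose Taylor series vanishes.

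**Key Words.** Sensitivity analysis, convex multiobjective optimization, perturbation maps, contingent derivatives, monotone arcs.

## 1. Introduction

Let $Y(u)$ be the set of feasible objective values of a multiobjective problem with parameter $u$, and let $W(u)$ be its set of minimal points for a cone $P$. Tanino (Ref. 1) proved that, under suitable assumptions, the contingent derivatives satisfy $\operatorname{Min}DY(u)\subset DW(u)$. His Example 3.2 shows that the inclusion can be strict, and he left the characterization of $DW$ open.

Later work has concentrated on bounds and on sufficient conditions for equality. Tanino (Ref. 2) obtained equality for convex problems at normally minimal points, and Shi (Refs. 3 and 4) gave further conditions. For convex problems, $DW(u)$ lies between the minimal and the weakly minimal points of the linearized problem; see Kuk, Tanino, and Tanaka (Ref. 5), and Lucchetti and Miglierina (Ref. 6) for analogous bounds on sequences of convex sets. Proto-derivatives, semi-derivatives, and second-order derivatives are treated in Refs. 7–9. The formulas of Refs. 8 and 9 assume uniform proper efficiency.

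These results do not describe what happens when equality fails. In Tanino's example, the excess is a segment rising from the minimal point. This suggests a question that appears not to have been considered: *given the linearized problem, what exactly can $DW$ be?*

We answer it for convex problems and all nonzero directions. Besides closedness, homogeneity, and the known bounds, there is exactly one further restriction: every element of $DW(u)$ must be joined to a minimal point of the linearized problem by a monotone arc lying in $DW(u)$. This is stronger than connectedness, which is classical for convex efficient sets (Naccache, Ref. 10). It still allows the derivative to be, for example, a closed curve.

Section 2 states the assumptions. Section 3 proves that the arcs exist. Section 4 constructs a convex problem for every admissible derivative, and deduces the exact first-order condition for the converse of Tanino's inclusion. Section 5 shows that the construction can be made smooth when the linearization is polyhedral.

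## 2. Convex Problems and Their Linearizations

Let $m,p\ge1$, and let $P\subset R^p$ be a pointed closed convex cone with nonempty interior. Its dual cone is $P^+$. Inner products are written by juxtaposition. Fix $e\in\operatorname{int}P$ and $\mu\in\operatorname{int}P^+$, and put

$$Z=R^m\times R^p,\qquad Q=\{0\}\times P,\qquad Q^+=R^m\times P^+,\qquad \bar e=(0,e).$$

The symbol $\preceq$ denotes the order defined by $P$ on $R^p$ and by $Q$ on $Z$, and $\operatorname{Min}S$ is the set of minimal points of $S$. For $S\subset R^p$, let $\operatorname{WMin}S=S\setminus(S+\operatorname{int}P)$. For $S\subset Z$, let $S(u)=\{y\mid(u,y)\in S\}$.

Given a set-valued map $Y$ from $R^m$ to $R^p$, put

$$W(u)=\operatorname{Min}Y(u),\qquad \Gamma=\operatorname{graph}(Y+P).$$

Then $\operatorname{graph}W=\operatorname{Min}\Gamma$. The nominal point is the origin of $Z$, and all derivatives are taken there. Thus $y\in DW(u)$ means that $h_ky^k\in W(h_ku^k)$ for some $h_k\downarrow0$ and $(u^k,y^k)\to(u,y)$. The map $W$ is *proto-differentiable* if $h^{-1}\operatorname{graph}W$ converges in the Painlevé–Kuratowski sense as $h\downarrow0$.

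**Definition 2.1.** $Y$ is a *convex problem* if:

- (i) $\Gamma$ is closed and convex;
- (ii) $Y(u)\ne\varnothing$ for all $u$ near $0$;
- (iii) $0$ is a properly minimal point of $Y(0)$, that is, $0\in Y(0)$ and $\operatorname{cl}\operatorname{cone}Y(0)\cap(-P)=\{0\}$.

**Definition 2.2.** A *linearization* is a closed convex cone $G\subset Z$ such that $Q\subset G$, $G\cap(-Q)=\{0\}$, and $G(u)\neq\varnothing$ for every $u$.

**Lemma 2.1.**

(i) Let $S\subset Z$ be convex, with $0\in S=S+Q$ and $S(u)\ne\varnothing$ for $u$ near $0$. Then $S(u)$ contains a point of norm $O(|u|)$ as $u\to0$, and $t\bar e\in\operatorname{int}S$ for all $t>0$.

(ii) If $G$ is a linearization, there is $M\ge1$ such that

$$z\in G,\ z\preceq w\quad\Longrightarrow\quad|z|\le M|w|.\tag{1}$$

Every point of a closed subset of $G$ lies above a minimal point of that subset. Moreover, $\operatorname{WMin}G(u)=(\partial G)(u)$.

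**Proof.** For (i), take convex combinations of $0$ and of points of $S$ lying over the vertices of a small cube centered at $0$. This gives the first claim, and the second follows from $e\in\operatorname{int}P$.

If (1) failed, normalization would give a unit vector in $G\cap(-Q)$. By (1), the part of a closed subset of $G$ lying below a given point is compact. Minimizing $(0,\mu)$ on this part gives a minimal point. The last claim follows from $G+t\bar e\subset\operatorname{int}G$ for $t>0$. □

**Lemma 2.2.** Let $Y$ be a convex problem, and let $G=\operatorname{graph}D(Y+P)$. Then $G$ is a linearization containing $\Gamma$. If $y\in G(u)$, $h_k\downarrow0$, and $u^k\to u$, there are $y^k\to y$ with $h_k(u^k,y^k)\in\Gamma$ for large $k$.

**Proof.** The sets $\Gamma/h$ increase as $h\downarrow0$, and $G$ is the closure of their union. For $\epsilon>0$ we have $\epsilon\bar e\in\operatorname{int}\Gamma$. Approximating $(u,y)$ by a point of some $\Gamma/h$, we find that $(u,y+\epsilon e)$ is interior to

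$$\Gamma/h+\Gamma=(1+1/h)\Gamma.$$

Hence $h_k(u^k,y+\epsilon e)\in\Gamma$ for large $k$. A diagonal argument gives the last assertion.

It remains to show that $G\cap(-Q)=\{0\}$. Suppose that $-d\in G(0)$ with $d\in P\setminus\{0\}$. Taking $u^k=0$, we obtain $x^k\in\operatorname{cone}Y(0)$ and $d^k\in P$ with $x^k+d^k\to-d$. Since $P$ is pointed, $|d+d^k|$ is bounded away from zero. A limit point of $x^k/|d+d^k|$ is then a unit vector in $-P$, contrary to proper minimality. □

We call this $G$ the linearization of $Y$. If $Y$ is upper locally Lipschitz at $0$, then $\operatorname{Min}G(u)=\operatorname{Min}DY(u)$ by Corollary 2.2 of Ref. 1.

## 3. Monotone Arcs in the Contingent Derivative

In this section, $Y$ is a convex problem with linearization $G$, and $u\in R^m$ is arbitrary. Given $h_k\downarrow0$ and $u^k\to u$, put

$$S_k=\{y\mid h_k(u^k,y)\in\Gamma\}.$$

These sets are closed and convex, $S_k\subset G(u^k)$, and $\operatorname{Min}S_k=W(h_ku^k)/h_k$. We first include a proof of the known bounds (compare Refs. 2, 5, and 6).

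**Proposition 3.1.** $\operatorname{Min}G(u)\subset DW(u)\subset\operatorname{WMin}G(u)$.

**Proof.** Let $y\in\operatorname{Min}G(u)$, and take any $h_k\downarrow0$ and $u^k\to u$. Choose $y^k\in S_k$ with $y^k\to y$, and $x^k\in\operatorname{Min}S_k$ with $x^k\preceq y^k$. By (1), the $x^k$ are bounded. Their limit points lie in $G(u)$ and below $y$, so $x^k\to y$.

Conversely, let $y^k\in\operatorname{Min}S_k$ tend to $y$. Then $y\in G(u)$. If $x\in G(u)$ and $y-x\in\operatorname{int}P$, Lemma 2.2 gives points of $S_k$ strictly below $y^k$, which is impossible. □

**Definition 3.1.** A *monotone arc* is a nonempty, compact, connected, totally ordered set. It *joins* its smallest element to its largest. A single point is allowed.

The functional $\mu$ is injective and increasing on totally ordered sets. A compact totally ordered subset of $R^p$ is therefore a monotone arc exactly when its image under $\mu$ is an interval.

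**Lemma 3.1.** Let $y\in DW(u)$, $a\in G(u)$, $a\preceq y$, and $\mu a<c<\mu y$. Then there is $x\in DW(u)$ with $x\preceq y$ and $\mu x=c$.

**Proof.** Choose $h_k$, $u^k$, and $y^k\in\operatorname{Min}S_k$ with $y^k\to y$. Choose $a^k\in S_k$ with $a^k\to a$. There are positive numbers $s_k\to0$ such that $a^k\preceq y^k+s_ke$. Define

$$\varphi_k(s)=\min\{\mu x\mid x\in S_k,\ x\preceq y^k+se\},\qquad0\le s\le s_k.$$

By (1), the minimum is attained and $\varphi_k$ is lower semicontinuous. It is also convex, hence continuous on this interval. For large $k$,

$$\varphi_k(0)=\mu y^k>c>\mu a^k\ge\varphi_k(s_k).$$

So $\varphi_k(s)=c$ for some $s$. A corresponding minimizer $x^k$ belongs to $\operatorname{Min}S_k$, and any limit point of the bounded sequence $\{x^k\}$ has the required properties. □

The set $\operatorname{Min}G(u)$ need not be closed. However, it cannot approach a nonminimal point from below.

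**Lemma 3.2.** If $x\in G(u)\setminus\operatorname{Min}G(u)$, there is $r>0$ such that $\mu(x-a)>r$ whenever $a\in\operatorname{Min}G(u)$ and $a\preceq x$.

**Proof.** The convex set $F=P\cap(x-G(u))$ contains $0$ and some other point. Choose $d^*\ne0$ in its relative interior. For all sufficiently small $d\in F$, we have $d^*-d\in F\setminus\{0\}$. Then $x-d^*$ dominates $x-d$, so $x-d$ is not minimal. Finally, $|d|$ is bounded on $P$ by a constant multiple of $\mu d$. □

The passage from these lemmas to an arc follows the idea of Koch's theorem on ordered spaces (Ref. 11).

**Theorem 3.1.** For a convex problem and any $u$, every $y\in DW(u)$ is the largest element of a monotone arc in $DW(u)$ whose smallest element belongs to $\operatorname{Min}G(u)$.

**Proof.** Consider the monotone arcs in $DW(u)$ with largest element $y$. They form a nonempty family of subsets of the compact set $DW(u)\cap(y-P)$, and this family is closed under Hausdorff limits. Choose a member $T$ whose smallest element $x$ has the least value of $\mu$.

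Suppose that $x$ is not minimal in $G(u)$, and take $r$ from Lemma 3.2. For each $n$, there are points

$$x=x_0\succeq x_1\succeq\dots\succeq x_n\quad\text{in }DW(u),\qquad\mu(x-x_i)=ir/n.$$

Indeed, given $x_i$ with $i<n$, choose $a\in\operatorname{Min}G(u)$ below it. Then $\mu a<\mu x-r$, and Lemma 3.1 supplies $x_{i+1}$.

A subsequence of these finite chains converges to a monotone arc $T'\subset DW(u)$ with largest element $x$ and image $[\mu x-r,\mu x]$. The arc $T\cup T'$ contradicts the choice of $T$. □

**Corollary 3.1.** If $DW(u)$ agrees with $\operatorname{Min}G(u)$ in some neighborhood of $\operatorname{Min}G(u)$, then the two sets are equal.

**Proof.** A nontrivial arc from Theorem 3.1 contains nonminimal points arbitrarily close to its smallest element. □

**Example 3.1.** (Convexity cannot be dropped.) Let $m=1$, $P=R^2_+$, and $Y(u)=\{(0,0),(u,-u^2)\}$. All hypotheses of Theorem 3.2 of Ref. 1 hold. But $DW(1)=\{(0,0),(1,0)\}$ contains no arc joining its two points.

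## 4. Convex Problems with a Prescribed Derivative

Fix a linearization $G$.

**Definition 4.1.** A set-valued map $E$ from $R^m\setminus\{0\}$ to $R^p$ is *admissible* if, for all $u\ne0$:

- (E1) $E(tu)=tE(u)$ for $t>0$, and the graph of $E$ is closed in $(R^m\setminus\{0\})\times R^p$;
- (E2) $\operatorname{Min}G(u)\subset E(u)\subset\operatorname{WMin}G(u)$;
- (E3) each $y\in E(u)$ is the largest element of a monotone arc in $E(u)$ whose smallest element belongs to $\operatorname{Min}G(u)$.

Let $E$ be admissible, and let $C$ be the closure of its graph in $Z$. Then $C$ is a cone, $C(u)=E(u)$ for $u\ne0$, and

$$\operatorname{Min}G\subset C.\tag{2}$$

Only the fiber $u=0$ needs checking in (2). Approximate a minimal point in that fiber by points of $G$ with $u\ne0$, and take minimal points below them. They converge to the given point by (1).

We shall obtain the required problem by moving each $z\in G$ to $z+\theta(z)\bar e$, for the following function $\theta$.

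**Proposition 4.1.** There are a lower semicontinuous convex function $\theta:Z\to[0,1]\cup\{+\infty\}$, nonzero points $c_k\to0$, and vectors $\nu_k\in Q^+$ with $\nu_k\bar e=1$, having the following properties.

- (a) The domain of $\theta$ is a compact subset of $G$. We have $\theta(0)=0$, $\theta(z)>0$ for $z\ne0$, and $\theta(z)=O(|z|^2)$ as $z\to0$ in $G$.
- (b) Let $A$ be the set of points that minimize $\nu+\theta$ for some $\nu\in Q^+$. Then $\operatorname{dist}(z,C)=o(|z|)$ as $z\to0$ in $A$.
- (c) The point $c_k$ is the unique minimizer of $\nu_k+\theta$, and $\operatorname{dist}(z,\{c_k\}_{k\ge1})=o(|z|)$ as $z\to0$ in $C$.
- (d) If $G$ is polyhedral, then $c_k\in\partial G$ for large $k$.

**Proof.** *Step 1. A sequence of arcs.* For each $n\ge1$, choose finitely many points of $\operatorname{graph}E$, of norm at most $2^{1-n}$, that approximate $\{z\in C\mid2^{-n-1}\le|z|\le2^{-n}\}$ within $2^{-n}/n$. Multiply them by scalars sufficiently close to one to make the norms of their $u$-components distinct. They can then be arranged in a sequence $z_k=(u_k,y_k)\to0$, with $|u_k|$ strictly decreasing and

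$$\operatorname{dist}(z,\{z_k\}_{k\ge1})=o(|z|)\quad\text{as }z\to0\text{ in }C.\tag{3}$$

By (E3), a monotone arc $\gamma_k\subset C$ in the fiber over $u_k$ joins some $a_k\in\operatorname{Min}G$ to $z_k$. By (1), these arcs shrink to $0$. Choose $\eta_k>0$ with

$$\eta_k\le\frac{|u_k|}{5k},\qquad4\eta_k<\min_{j\ne k}\big||u_j|-|u_k|\big|.\tag{4}$$

In particular, the balls of radii $2\eta_k$ about the points $a_k$ are disjoint.

*Step 2. A strictly convex monotone function.* Let $D_k$ be the convex hull of the compact set $\{0,a_k,a_{k+1},\dots\}$, and let $\sigma_k\ge0$ be its support function. The set $N=\{\nu\in Q^+\mid|\nu|\le1\}$ is a convex body. Define

$$\psi_k(z)=\int_N\big(\nu z-\sigma_k(\nu)\big)_+^2\,d\nu .$$

This function is convex and nondecreasing for $\preceq$, and $0\le\psi_k(z)\le\operatorname{vol}(N)|z|^2$. By separation, it vanishes exactly on $D_k-Q$. Since $G\cap(-Q)=\{0\}$, it grows quadratically at infinity in $G$.

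If $z\notin D_k-Q$ and $z'\ne z$, then $\psi_k$ satisfies the strict midpoint inequality for $z,z'$. Indeed, a set of $\nu$ of positive measure satisfies both $\nu z>\sigma_k(\nu)$ and $\nu z\ne\nu z'$.

Put $\ell_k=(u_k,0)$. Since $|u_j|<|u_k|$ for $j>k$, the only maximizer of $\ell_k$ on $D_k$ is $a_k$. As $a_k$ is minimal, it is the only $z\in G$ with $\psi_k(z)=0$ and $\ell_k(z-a_k)\ge0$. Hence there is $\tau_k\in(0,1]$ such that

$$z\in G,\quad\psi_k(z)\le\tau_k\ell_k(z-a_k)+\tau_k^2\quad\Longrightarrow\quad|z-a_k|<\eta_k.\tag{5}$$

Otherwise, take counterexamples with $\tau\downarrow0$. They are bounded by quadratic growth and satisfy $\ell_k(z-a_k)\ge-\tau$. A limit point contradicts the uniqueness just noted.

Choose $\alpha_j\in(0,2^{-j}]$ successively so that $\alpha_j\psi_j(a_k)\le2^{-j}\alpha_k\tau_k^2$ for all $k<j$. Put $\Psi=\sum_j\alpha_j\psi_j$. Since $\psi_j(a_k)=0$ for $j\le k$,

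$$\Psi(a_k)\le\alpha_k\tau_k^2<1.\tag{6}$$

The function $\Psi$ is convex and nondecreasing, and $0\le\Psi(z)\le\operatorname{vol}(N)|z|^2$. Every nonzero point of $G$ lies outside some $D_k-Q$. So $\Psi$ is strictly convex on $G$ and positive on $G\setminus\{0\}$.

The set $G_1=\{z\in G\mid\Psi(z)\le1\}$ is compact. For $\nu\in Q^+$, let $z(\nu)$ be the unique minimizer of $\nu+\Psi$ on $G_1$, and let $v_0(\nu)$ be the minimum value. A point of $G$ below $z(\nu)$ lies in $G_1$ and has no larger value. Thus, by (2),

$$z(\nu)\in\operatorname{Min}G\subset C.\tag{7}$$

*Step 3. Points at which to attach the arcs.* By (E2), $z_k\in\partial G$. Choose $\rho_k$ nonnegative on $G$, with $\rho_kz_k=0$ and $\rho_k\bar e=1$. If $G$ is polyhedral, choose it from a fixed finite set $\mathcal R$ of such normalized vectors defining $G$. Since $\rho_k\in Q^+$, it vanishes on $\gamma_k$. Put

$$\nu_k=\rho_k-\alpha_k\tau_k\ell_k\in Q^+,\qquad b_k=z(\nu_k).$$

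Comparing $b_k$ with $a_k$ and using (6), we get

$$\alpha_k\psi_k(b_k)-\alpha_k\tau_k\ell_kb_k\le\nu_kb_k+\Psi(b_k)\le\alpha_k\tau_k^2-\alpha_k\tau_k\ell_ka_k.$$

By (5), $|b_k-a_k|<\eta_k$. In particular, $b_k\ne0$ and $b_k\to0$.

For $\nu\in Q^+$, define $\Delta_k(\nu)=\nu b_k+\Psi(b_k)-v_0(\nu)\ge0$. Comparing $z(\nu)$ with its midpoint with $b_k$ gives

$$\Delta_k(\nu)\ge\Psi(b_k)+\Psi(z(\nu))-2\Psi\big(\tfrac12(b_k+z(\nu))\big).$$

By strict convexity and compactness, there is $\epsilon_k\in(0,\Psi(b_k))$ such that, for all $\nu\in Q^+$,

$$\Delta_k(\nu)\le\epsilon_k\quad\Longrightarrow\quad|z(\nu)-b_k|<\eta_k.\tag{8}$$

*Step 4. Definition of $\theta$.* Fix $k$; the quantities $n,g_i,d,d_i,\beta,\delta$ below depend on it. Choose points $a_k=g_0\preceq\dots\preceq g_n=z_k$ on $\gamma_k$, with $n\ge1$ and $|g_i-g_{i-1}|\le\eta_k$. Put

$$d=z_k-a_k,\qquad d_i=(1-\beta)(g_i-a_k)+\beta\frac in\,d,\qquad\delta=\frac{\beta}{2n},$$

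where $\beta\in(0,1)$ is so small that $|a_k+d_i-g_i|\le\eta_k$ for all $i$. Then $d_0=0$, $d_n=d$, and

$$2\delta d\preceq d_i-d_{i-1}\preceq d.\tag{9}$$

In $Z\times R$, let $K_0=\{(z,t)\mid z\in G,\ \Psi(z)\le t\le1\}$. For $1\le i\le n$, define the shrunken and translated copy

$$K_{k,i}=\Big(1-\frac in\Big)K_0+\frac in\big(b_k,\Psi(b_k)\big)+\big(d_i,\,-\epsilon_k(\delta+\dots+\delta^i)\big).$$

Since $\delta<1/n$ and $\epsilon_k<\Psi(b_k)$, we have $K_{k,i}\subset G\times(0,1]$. Each $K_{k,i}$ lies in a translate of $K_0$, and the translations tend to zero as $k\to\infty$. The union of $K_0$ and all the $K_{k,i}$ is therefore compact. Let $K$ be its convex hull, and put

$$\theta(z)=\min\{t\mid(z,t)\in K\},$$

with value $+\infty$ when the set is empty. The only point of $K$ with $t=0$ is the origin, and $\theta\le\Psi$ on $G_1$. This proves (a).

*Step 5. The minimizers.* Fix $\nu\in Q^+$ and $k$. The functional $(z,t)\mapsto\nu z+t$ has a unique minimizer on $K_{k,i}$, whose $Z$-component is

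$$\zeta_i=(1-i/n)\,z(\nu)+(i/n)\,b_k+d_i.$$

Let $v_i$ be the minimum value. The index $i=0$ refers to $K_0$. Then

$$v_i-v_{i-1}=\Delta_k(\nu)/n+\nu(d_i-d_{i-1})-\epsilon_k\delta^i.\tag{10}$$

With $\xi=\Delta_k(\nu)+\nu d\ge0$, relation (9) yields

$$2\delta\xi-\epsilon_k\delta^i\le v_i-v_{i-1}\le\xi-\epsilon_k\delta^i.$$

If $v_i\ge v_{i-1}$, then $\xi\ge\epsilon_k\delta^i$, and hence $v_j>v_{j-1}$ for every $j>i$. Consequently, *the least of $v_0,\dots,v_n$ is attained at one index or at two consecutive indices.*

Call $k$ *active* for $\nu$ if $v_i\le v_0$ for some $i\ge1$. In that case $v_1\le v_0$, and (10) gives $\Delta_k(\nu)\le n\delta\epsilon_k\le\epsilon_k$. By (8), $|z(\nu)-a_k|<2\eta_k$. So at most one $k$ is active.

The minimizers on $K$ are the convex combinations of the minimizers on the union generating $K$. If no $k$ is active, the only minimizer of $\nu+\theta$ is therefore $z(\nu)$, which lies in $C$ by (7).

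If $k$ is active, the minimizers form a point $\zeta_i$ or a segment $[\zeta_i,\zeta_{i+1}]$, and $|\zeta_j-g_j|<3\eta_k$ for every $j$. Each minimizer $z$ is thus within $4\eta_k$ of $\gamma_k$. By (4),

$$|z|\ge|u_k|/5,\qquad\operatorname{dist}(z,C)\le4|z|/k.$$

The first inequality forces $k\to\infty$ as $z\to0$. This proves (b).

For $\nu=\nu_k$ we have $\xi=0$, so $k$ is active and the $v_i$ decrease strictly. The unique minimizer is $c_k=b_k+z_k-a_k$, and $|c_k-z_k|<\eta_k$. Now (c) follows from (3) and (4).

Finally, let $G$ be polyhedral. For large $k$ we have $\Psi(b_k)<1$, so $b_k$ minimizes $\nu_k+\Psi$ on $G$. Hence, for some $q_k\in\partial\Psi(b_k)$,

$$\nu_k+q_k\in\Lambda_k,$$

where $\Lambda_k$ is the convex cone generated by $\{\rho\in\mathcal R\mid\rho b_k=0\}$. The quadratic bound on $\Psi$ gives $q_k\to0$, and $\nu_k-\rho_k\to0$. There are only finitely many possible vectors $\rho_k$ and closed cones $\Lambda_k$. So $\rho_k\in\Lambda_k$ for large $k$. Then $\rho_kc_k=\rho_kb_k=0$, which proves (d). □

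**Theorem 4.1.** Let $G$ be a linearization, and let $E$ be a set-valued map from $R^m\setminus\{0\}$ to $R^p$. There is a convex problem with linearization $G$ such that

$$DW(u)=E(u)\qquad\text{for every }u\ne0$$

if and only if $E$ is admissible. In that case the problem can be chosen so that $\operatorname{graph}Y$ is compact and convex, $\operatorname{graph}DY=G$, and $W$ is proto-differentiable, with $\operatorname{graph}DW=\operatorname{cl}\operatorname{graph}E$.

**Proof.** Necessity follows from Proposition 3.1 and Theorem 3.1, since a contingent cone is a closed cone. For sufficiency, put

$$\operatorname{graph}Y=\{z+t\bar e\mid\theta(z)\le t\le1\}.$$

This is a compact convex subset of $G$. By (a), its contingent cone at $0$ is $G$, and the same holds for $\Gamma$. Conditions (ii) and (iii) of Definition 2.1 follow from (a), Lemma 2.1(i), and $Y(0)\subset G(0)$. It suffices to prove

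$$\operatorname{dist}(w,C)=o(|w|)\quad\text{as }w\to0\text{ in }\operatorname{graph}W,\tag{11}$$

$$\operatorname{dist}(z,\operatorname{graph}W)=o(|z|)\quad\text{as }z\to0\text{ in }C,\tag{12}$$

because together they imply $h^{-1}\operatorname{graph}W\to C$.

A point $w\in\operatorname{graph}W$ near $0$ is a boundary point of $\Gamma$. It therefore minimizes some nonzero $\nu\in Q^+$ on $\Gamma$. Its $u$-component is interior to the domain of $Y$, so $\nu\bar e>0$, and we normalize $\nu\bar e=1$. It follows that $w=z+\theta(z)\bar e$ with $z\in A$. By (1) and (a), $|w-z|=O(|w|^2)$. Thus (b) gives (11).

The point $c_k+\theta(c_k)\bar e$ is the unique minimizer of $\nu_k\in Q^+$ on $\operatorname{graph}Y$. It therefore belongs to $\operatorname{graph}W$, and (a) and (c) give (12). □

In particular, assuming proto-differentiability does not restrict the possible derivatives in nonzero directions. We also obtain the weakest condition on $G$ that guarantees the converse of Tanino's inclusion.

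**Corollary 4.1.** Let $u\ne0$. The equality $DW(u)=\operatorname{Min}G(u)$ holds for every convex problem with linearization $G$ if and only if $\operatorname{Min}G(u)=\operatorname{WMin}G(u)$.

**Proof.** Sufficiency is Proposition 3.1. For necessity, note that the map $v\mapsto\operatorname{WMin}G(v)$ is admissible. Its graph is the part of $\partial G$ over $v\ne0$, and the segment from a weakly minimal point to a minimal point below it consists of weakly minimal points. □

**Corollary 4.2.** Suppose that every nonzero proper face of $P$ is a ray, as for $p=2$ or for the Lorentz cone. Then (E3) may be replaced by

$$G(u)\cap(E(u)-P)\subset E(u).$$

**Proof.** If $y$ is weakly minimal, then $P\cap(y-G(u))$ is a compact convex subset of $\partial P$, so it lies in a proper face. Hence $G(u)\cap(y-P)$ is a segment or a point, and it is the only monotone arc in $G(u)$ joining a minimal point to $y$. □

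**Example 4.1.** (The zero direction obeys further restrictions.) Let $m=1$, $P=R^2_+$, and $G=R\times P$. Put $E(u)=\{0\}$ for $u\neq0$ and $E(0)=R_+\times\{0\}$. This map has a closed conic graph and satisfies (E2) and (E3) for all $u$, including $0$. Yet it is not the derivative $DW$ of any convex problem with linearization $G$.

If it were, there would be nonzero points $y_k\in W(u_k)$ with $y_k\to0$ and $|u_k|=o(|y_k|)$. Since $W(0)=\{0\}$, we have $u_k\ne0$. By the proof of Proposition 3.1, $W(u_k)$ also contains a point of norm $o(|u_k|)$. The minimal set of a closed convex subset of $R^2_+$ is connected, so $W(u_k)$ contains a point of norm $|u_k|$. Then $DW(1)$ or $DW(-1)$ contains a unit vector, a contradiction.

## 5. Smooth Problems with a Prescribed Derivative

We now consider problems of the form treated in Section 4 of Ref. 1, namely $Y(u)=f(X(u),u)$, with

$$X(u)=G(u),\qquad f(x,u)=x+\Theta(u,x)e.\tag{13}$$

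If $G$ is polyhedral and $\Theta=0$, this is a linear problem. We obtain smoothness by composing convex approximations with very flat functions. Related devices are used in the construction of smooth convex counterexamples; see Bolte and Pauwels (Ref. 12).

**Theorem 5.1.** Let $G$ be a polyhedral linearization, and let $E$ be admissible. There is a nonnegative convex function $\Theta\in C^\infty(Z)$, vanishing at $0$ together with all its derivatives, such that (13) is a convex problem with linearization $G$. Its perturbation map is proto-differentiable and satisfies $DW(u)=E(u)$ for every $u\ne0$.

**Proof.** We use the objects of Proposition 4.1 and its proof. For small $r>0$, the function $\theta$ is finite and continuous on

$$V=\{z\in G\mid|z|\le Mr\}.$$

Indeed, a lower semicontinuous convex function is continuous on every polytope in its domain (Ref. 13, Theorem 10.2).

*Step 1. Strict comparisons.* By (c) and compactness, there are $\omega_k>0$ such that

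$$|z-c_k|\ge|c_k|/k\quad\Longrightarrow\quad\nu_k(z-c_k)+\theta(z)\ge\theta(c_k)+3\omega_k.\tag{14}$$

Put $\tilde\theta=\theta+\sum_j\beta_j(\Psi-1/j)_+$, with $0<\beta_j\le2^{-j}$. Each summand vanishes at all but finitely many $c_k$. We can therefore choose the $\beta_j$ so that $\tilde\theta(c_k)\le\theta(c_k)+\omega_k$ for every $k$. The function $\Psi$ is nondecreasing and strictly convex on $G$, hence strictly increasing on $G$. The added sum is then strictly increasing on $G$ as well.

Define

$$H=\{z\in G\mid0<|z|\le r,\ \operatorname{dist}(z,A)\ge|z|^2\}.$$

We claim that each $z\in H$ lies above some $z'\in V$ with $\tilde\theta(z')<\tilde\theta(z)$. Otherwise, $z$ is the unique minimizer of $\theta$ on $z-Q$. Minimizers of $\theta+n\operatorname{dist}(\cdot,z-Q)$ then converge to $z$ as $n\to\infty$. The penalty is finite, convex, and nondecreasing, so its subgradients lie in $Q^+$. By the sum rule, these minimizers belong to $A$. This contradicts $z\in H$.

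Call $(z,z')\in V\times V$ a *comparison pair* in either of the following cases:

- (I) $z\in H$, and $z'$ minimizes $\tilde\theta$ on $G\cap(z-Q)$;
- (II) $z'=c_k$, $|z-c_k|\ge|c_k|/k$, and $\nu_k(z-c_k)\le\omega_k$, for some $k$.

In both cases $\tilde\theta(z')<\tilde\theta(z)$. In case (II), the difference is at least $\omega_k$ by (14).

*Step 2. Uniform gaps.* For each $j$ there is $\delta_j\in(0,1/(2j))$ such that every comparison pair satisfies

$$\tilde\theta(z)\ge1/(2j)\quad\Longrightarrow\quad\tilde\theta(z)-\tilde\theta(z')\ge2\delta_j.\tag{15}$$

In case (II), the difference is at least $\max\{\omega_k,\ 1/(2j)-\tilde\theta(c_k)\}$. This is bounded away from zero, since $\tilde\theta(c_k)\to0$.

In case (I), the set $\{z\in H\mid\tilde\theta(z)\ge1/(2j)\}$ is compact, so a local bound suffices. Given a pair $(z,z')$, put $d=(z-z')/2$. Then $\tilde\theta(z-d)<\tilde\theta(z)$. For each $\rho\in\mathcal R$, either $\rho d=0$ or $\rho(z-d)>0$. Hence $x-d\in G$ for all $x\in G$ near $z$. Continuity of $\tilde\theta$ on $V$ now gives the local bound.

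*Step 3. Smoothing.* Choose convex functions $\theta_j\in C^\infty(Z)$ with $|\theta_j-\tilde\theta|<\delta_j$ on $V$. They are obtained by approximating $\tilde\theta$ by a finite maximum of affine functions, and this maximum by a logarithm of a sum of exponentials.

Let $\chi\in C^\infty(R)$ be convex, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. Put

$$\Theta=\sum_j\lambda_j\,\chi(\theta_j-1/j).$$

Each summand vanishes near $0$. Choose the $\lambda_j>0$ so small that the series and all its derivatives converge locally uniformly, and that $\Theta(c_k)\le\omega_k$ for every $k$. Then $\Theta$ is nonnegative, convex, and smooth, and all its derivatives vanish at $0$.

Let $(z,z')$ be a comparison pair. If $\tilde\theta(z)\ge1/(2j)$, then $\theta_j(z')<\theta_j(z)$ by (15). Otherwise, the $j$th summand vanishes at both points. For large $j$, we have $\theta_j(z)>1/j$. Therefore

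$$\Theta(z')<\Theta(z)\quad\text{for every comparison pair.}\tag{16}$$

*Step 4. The derivative.* For problem (13),

$$\Gamma=\{w\mid z+\Theta(z)\bar e\preceq w\text{ for some }z\in G\}.$$

This is a convex subset of $G$, closed by (1). Its contingent cone at $0$ is $G$, because $\Theta(z)=o(|z|)$. So (13) is a convex problem with linearization $G$.

Let $w=z+\Theta(z)\bar e\in\operatorname{graph}W$ be small, with $z\in G$. Then $|z|\le M|w|$. By (16) and case (I), $z\notin H$. Hence $z=0$ or $\operatorname{dist}(z,A)<|z|^2$, and (b) gives (11).

For large $k$, choose a minimal point

$$w_k=z+\Theta(z)\bar e\preceq c_k+\Theta(c_k)\bar e,\qquad z\in G.$$

Then $z\in V$ by (1). We have $\Theta(z)\le\Theta(c_k)$, since otherwise $c_k\in\operatorname{int}G$, contrary to (d). Also, $\nu_k(z-c_k)\le\Theta(c_k)\le\omega_k$. By (16), $(z,c_k)$ cannot be a pair of type (II), so $|z-c_k|<|c_k|/k$. Thus $|w_k-c_k|=o(|c_k|)$, and (c) gives (12). □

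**Remark 5.1.** By (1), restricting $x$ to a cube centered at $0$ does not change the graph of $W$ near the origin. The restricted problem satisfies all five hypotheses of Theorem 4.1 of Ref. 1. Even under those hypotheses, with linear constraints and convex data, the full Taylor series at the nominal point need not determine $DW$.

**Example 5.1.** Let $m=1$, $P=R^3_+$, and $G=R\times P$, so that $\operatorname{Min}G(u)=\{0\}$. Let $T$ be the perimeter of the square $[0,1]^2\times\{0\}$. It is a union of two monotone arcs from $0$ to $(1,1,0)$, so $E(u)=|u|T$ is admissible. Hence $DW(1)$ is this closed curve for some smooth convex problem.

Now remove from $T$ the open side between $0$ and $(1,0,0)$. The remaining set is compact and connected, and it satisfies the bounds of Proposition 3.1. But it contains no monotone arc joining $0$ to $(1,0,0)$. By Theorem 3.1, it is not $DW(1)$ for any convex problem with this linearization.

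## 6. Conclusions

For finite-dimensional convex problems with a solid pointed ordering cone, at an interior parameter value and a properly minimal point, we have determined all possible contingent derivatives of the perturbation map in nonzero directions. They are the closed, positively homogeneous maps that satisfy the known bounds and are unions of monotone arcs starting at minimal points of the linearized problem (Theorem 4.1). For polyhedral linearizations, all of them occur with smooth data having the same Taylor series (Theorem 5.1).

Three questions remain. The first is to describe the additional restrictions in the zero direction, which exist by Example 4.1. The second is whether the smooth construction extends to nonpolyhedral linearizations. The third is to find the corresponding characterization when only the right-hand sides of inequality constraints are perturbed.
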